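# Randomized Low Rank Approximation in Floating-Point Arithmetic: A Short Proof of a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Connolly, Higham, and Pranesh asserts that, for a test matrix with isotropic columns, rounding errors increase the error of the rank-$k$ randomized SVD of an $m\times n$ matrix $A$ by $O(mn^{1/2}ku)\|A\|_F$, where $u$ is the unit roundoff. A $4\times4$ example shows that this theorem is false as stated, so we prove corrected versions. Like the original, they assume Householder QR factorization and an exact SVD of the small projected matrix. One identity gives a bound for every test matrix, with an amplification factor that depends on the draw. For Gaussian test matrices and deterministic rounding, an elementary argument then recovers the asserted bound with probability at least $1-\delta$, up to a factor $O(1/\delta)$ in the rounding term. No oversampling or condition on the singular values is needed. The example shows that the order $1/\delta$ is unavoidable and that isotropy alone does not suffice.

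**Key words.** randomized algorithms, low rank matrix approximation, singular value decomposition, rounding error analysis, Gaussian matrix

**AMS subject classifications.** 65G50, 65F55

## 1. Introduction

The randomized singular value decomposition (SVD) of Halko, Martinsson, and Tropp [6] approximates a matrix by projecting it onto the span of a few random combinations of its columns. We recall it in Algorithm 1.1.

**Algorithm 1.1.** The input is $A\in\mathbb R^{m\times n}$ and $k<n\le m$. The output is an approximation $U\Sigma V^T$ of rank at most $k$.

1. Draw a random test matrix $\Omega=[\omega_1,\dots,\omega_k]\in\mathbb R^{n\times k}$.
2. Form $Y=A\Omega$ and its thin QR factorization $Y=QR$.
3. Form $B=Q^TA$ and its economy size SVD $B=\widetilde U\Sigma V^T$.
4. Form $U=Q\widetilde U$.

In exact arithmetic the error is $\|(I-QQ^T)A\|_F$. In floating-point arithmetic the computed basis can be far from $Q$, because $Y$ is usually ill conditioned. For this reason Nakatsukasa [8, sect. 2.4] described the stability of the method as an open problem.

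Connolly, Higham, and Pranesh [3] took up this problem. With $u$ the unit roundoff and $c\ge1$ the integer constant from the analysis of Householder transformations, put

$$
\gamma_n=\frac{nu}{1-nu},\qquad \widetilde\gamma=\frac{cmku}{1-cmku},\qquad \eta=\gamma_n+\widetilde\gamma+\gamma_n\widetilde\gamma .
$$

Their main result [3, Thm. 2.3] assumes isotropic columns, that is, $\mathbb E(\omega_j\omega_j^T)=I$, so that $\mathbb E\|\Omega\|_F^2=nk$. It asserts that if the SVD on line 3 is exact then the computed factors satisfy

$$
\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\le\|(I-QQ^T)A\|_F+\Big[\widetilde\gamma\big(1+k^{1/2}(1+\widetilde\gamma)\big)+n^{1/2}\eta\Big]\|A\|_F. \tag{1.1}
$$

**We do not prove this statement as printed, because it is false.** The argument leading to [3, eq. (2.16)] uses $\mathbb E\|FA\Omega\|_F^2=k\|FA\|_F^2$, where $F$ is the difference between the exact and perturbed projectors. That identity is valid for fixed $F$, whereas this $F$ depends on $\Omega$.

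Our aim is to obtain as much of (1.1) as we can by simple means. We dispense with the difference of projectors altogether, which yields a deterministic bound for every $\Omega$ in a few lines. For Gaussian $\Omega$ (independent standard normal entries) and deterministic rounding, we then prove that (1.1) holds with probability at least $1-\delta$ once $n^{1/2}\eta$ is multiplied by $162/\delta$, provided that $\widetilde\gamma\le1$. The exact error for the same $\Omega$ keeps its coefficient 1, and nothing is lost in the dependence on $m$, $n$, or $k$. We know of no earlier valid proof of such a bound. We quote only textbook error bounds for matrix products and Householder transformations, and basic properties of the normal distribution.

Several ingredients have precedents. Bounding a projection error through a freely chosen coefficient matrix is standard in exact arithmetic; see [8, sect. 3.2]. Applying the complementary projector to a perturbed basis appears in [3, eq. (2.14)] and in Drineas and Ipsen [4, Thm. 2.1], whose bound involves the norm of the pseudoinverse of that basis. Our treatment of lines 3 and 4 follows [3], with a factor $k^{1/2}$ removed. The reflection in Lemma 2.4 is a variant of the unbiasedness of Gaussian sketched least squares [1], [5, Thm. 2.1]. Exposing a Gaussian QR factorization one column at a time is the idea behind the classical Bartlett decomposition.

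Section 2 contains the deterministic analysis, and section 2.1 specializes it to Gaussian matrices. Section 3 gives the counterexample, and section 4 concludes.

## 2. Rounding error analysis

Our standing assumptions are those of [3].

- Each arithmetic operation has relative error at most $u$, and $cmku<1$.
- The QR factorization uses Householder transformations without pivoting, and $Q$ is applied in factored form.
- The SVD $\widehat B=\widetilde U\widehat\Sigma\widehat V^T$ of the computed $\widehat B$ is exact.

Hats mark computed quantities, while $Y$ and $Q$ always denote the exact ones. Columns are written in lower case, and $Y^+$ is the pseudoinverse of $Y$.

We need three standard bounds. The computed product satisfies $|\widehat Y-Y|\le\gamma_n|A||\Omega|$ [7, sect. 3.5], so

$$
\|\widehat y_j-A\omega_j\|_2\le\gamma_n\|A\|_F\|\omega_j\|_2. \tag{2.1}
$$

Let $H_j$ be the exact Householder matrix defined by the computed $j$th column at stage $j$ of the factorization, and let $\widetilde Q$ comprise the first $k$ columns of $H_1\cdots H_k$. Then [7, Thm. 19.4]

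$$
\|\widetilde Q\widehat r_j-\widehat y_j\|_2\le\widetilde\gamma\|\widehat y_j\|_2. \tag{2.2}
$$

Applying the transformations on lines 3 and 4 gives [7, Lem. 19.3]

$$
\widehat B=\widetilde Q^TA+\Delta B,\quad \|\Delta B\|_F\le\widetilde\gamma\|A\|_F,\qquad
\widehat U=\widetilde Q\widetilde U+\Delta U,\quad \|\Delta u_j\|_2\le\widetilde\gamma. \tag{2.3}
$$

If $\Omega$ has to be rounded on input then $\gamma_n$ becomes $\gamma_{n+1}$ in (2.1), and hence in Corollary 2.2 and Theorem 2.5.

Define $\Delta Y=\widetilde Q\widehat R-Y$. By (2.1) and (2.2),

$$
\|\Delta y_j\|_2\le\widetilde\gamma\|A\omega_j\|_2+\gamma_n(1+\widetilde\gamma)\|A\|_F\|\omega_j\|_2\le\eta\|A\|_F\|\omega_j\|_2. \tag{2.4}
$$

The projector $I-\widetilde Q\widetilde Q^T$ annihilates $Y+\Delta Y$. Hence (2.3) gives, for every $X\in\mathbb R^{k\times n}$,

$$
A-\widehat U\widehat\Sigma\widehat V^T=(I-\widetilde Q\widetilde Q^T)(A-YX-\Delta YX)-\widetilde Q\Delta B-\Delta U\widehat\Sigma\widehat V^T.
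$$

Since $\widehat\Sigma$ is diagonal, $\|\Delta U\widehat\Sigma\|_F\le\widetilde\gamma\|\widehat B\|_F\le\widetilde\gamma(1+\widetilde\gamma)\|A\|_F$. Taking norms proves our first result.

**Theorem 2.1.** *Under the standing assumptions, for every $\Omega\in\mathbb R^{n\times k}$ and every $X\in\mathbb R^{k\times n}$,*

$$
\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\le\|A-YX\|_F+\|\Delta YX\|_F+\widetilde\gamma(2+\widetilde\gamma)\|A\|_F .
$$

Two choices of $X$ are useful.

**Corollary 2.2.** *Let the standing assumptions hold.*

(a) *If $Y$ has rank $k$ then*

$$
\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\le\|(I-QQ^T)A\|_F+\big[\widetilde\gamma(2+\widetilde\gamma)+\eta\|\Omega\|_F\|Y^+A\|_2\big]\|A\|_F .
$$

(b) *Partition an SVD as $A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$ and put $\Omega_i=V_i^T\Omega$. If $\Omega_1$ has full row rank then*

$$
\begin{aligned}
\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\le{}&\big(\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^+\|_F^2\big)^{1/2}\\
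&+\big[\widetilde\gamma(2+\widetilde\gamma)+\eta\|\Omega\|_F\|\Omega_1^+\|_2\big]\|A\|_F .
\end{aligned}
$$

*Proof.* By (2.4), $\|\Delta YX\|_F\le\eta\|A\|_F\|\Omega\|_F\|X\|_2$. For (a) take $X=Y^+A$, so that $YX=QQ^TA$. For (b) take $X=\Omega_1^+V_1^T$, so that $A-YX=U_2(\Sigma_2V_2^T-\Sigma_2\Omega_2\Omega_1^+V_1^T)$, and use $V_1^TV_2=0$. ∎

The first term in (b) is the exact arithmetic bound [6, Thm. 9.1], which [3] invokes to estimate the first term of (1.1). So that use of (1.1) is justified, up to a constant in the rounding term, for every draw with $\|\Omega\|_F\|\Omega_1^+\|_2=O(n^{1/2})$. The same amplification factor occurs in the analysis of the Nyström method by Carson and Daužickaitė [2, eq. (2.10)].

### 2.1. Gaussian test matrices

To recover (1.1) itself we must bound $\|\Delta Y\,Y^+A\|_F$. We now assume that rounding is *deterministic*: the result of an operation is a function of its operands, as in IEEE arithmetic. For $i>j$, the matrix $H_i$ fixes every vector supported on the first $j$ coordinates, so

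$$
\Delta y_j=H_1\cdots H_j\begin{bmatrix}\widehat r_j\\0\end{bmatrix}-A\omega_j\quad\text{depends only on }\omega_1,\dots,\omega_j. \tag{2.5}
$$

This property takes the place of the independence that the argument in [3] would require.

It is convenient to merge two norms into one. For any matrices $C_1$ and $C_2$ with $n$ columns there is a matrix $C$ such that

$$
\|C\|_F=\|C_1\|_F+\|C_2\|_F,\qquad \|C_1z\|_2+\|C_2z\|_2\le\|Cz\|_2\quad\text{for all }z. \tag{2.6}
$$

Indeed, with $c_i=\|C_i\|_F$, stack the blocks $((c_1+c_2)/c_i)^{1/2}C_i$ for which $c_i\ne0$, and apply the Cauchy–Schwarz inequality.

The first lemma concerns a single Gaussian vector.

**Lemma 2.3.** *Let $\omega\in\mathbb R^n$ be Gaussian. Fix an orthogonal projector $\Pi$ of rank $\ell\ge1$ and a matrix $C$ with $\|C\|_F=1$, and put $\lambda=(1+\|C\omega\|_2^2/\|\Pi\omega\|_2^2)^{1/2}$. Then*

- $\mathbb E\lambda\le((\ell-1)/(\ell-2))^{1/2}$ *if $\ell\ge3$;*
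- $\mathbb E\lambda\le3$ *if $\ell=2$;*
- $\Pr(\lambda>\tau)\le3/\tau$ *for all $\tau>0$ if $\ell=1$.*

*Proof.* Let $\rho=\|\Pi\omega\|_2$, so that $\rho^2$ is chi-squared with $\ell$ degrees of freedom. By symmetry, $\mathbb E(\omega\omega^T\mid\rho)=(\rho^2/\ell)\Pi+I-\Pi$. With $\alpha=\|C\Pi\|_F^2\in[0,1]$ we obtain

$$
\mathbb E(\lambda^2\mid\rho)=1+\frac{\alpha}{\ell}+\frac{1-\alpha}{\rho^2}\le2+\rho^{-2}.
$$

If $\ell\ge3$ then $\mathbb E\rho^{-2}=1/(\ell-2)$, so the equality gives $\mathbb E\lambda^2\le1+1/(\ell-2)$. If $\ell=2$ then $\mathbb E\lambda\le\sqrt2+\mathbb E\rho^{-1}=\sqrt2+\sqrt{\pi/2}<3$. If $\ell=1$ then the density of $\rho$ is at most 1, and we may assume $\tau\ge3$. Applying Markov's inequality on the event $\rho>1/\tau$ gives

$$
\Pr(\lambda>\tau)\le\frac1\tau+\frac1{\tau^2}\Big(2+\int_{1/\tau}^\infty s^{-2}\,ds\Big)\le\frac3\tau. \qquad ∎
$$

The second lemma applies this estimate once for each column.

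**Lemma 2.4.** *Let $\Omega\in\mathbb R^{n\times k}$ be Gaussian and $Y=A\Omega$, where $\operatorname{rank}(A)\ge k$. Suppose that each column $d_j$ of $D\in\mathbb R^{m\times k}$ is a measurable function of $\omega_1,\dots,\omega_j$ with $\|d_j\|_2\le\|M\omega_j\|_2$, where $M$ is a fixed matrix. Then*

$$
\Pr\big(\|DY^+A\|_F>\tau\|M\|_F\big)\le54k^{1/2}/\tau,\qquad \tau>0.
$$

*Proof.* We may assume that $\|M\|_F=1$. All the inverses below exist almost surely.

We first reduce to a square Gaussian matrix. Let $S\in\mathbb R^{m\times k}$ be Gaussian and independent of $\Omega$, and define

$$
X(S)=(S^TY)^{-1}S^TA,\qquad S'=(2YY^+-I)S.
$$

The matrix $2YY^+-I$ is orthogonal, so $(\Omega,S')$ has the same distribution as $(\Omega,S)$. Also $S'^TY=S^TY$ and $(S+S')^TA=2S^TYY^+A$, whence

$$
Y^+A=\tfrac12\big(X(S)+X(S')\big).
$$

By the triangle inequality and a union bound, it suffices to show that, conditional on $S$,

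$$
\Pr\big(\|DX(S)\|_F>\tau\big)\le27k^{1/2}/\tau. \tag{2.7}
$$

Fix $S$, and let $Z\in\mathbb R^{n\times k}$ be an orthonormal basis for the range of $A^TS$. Then $X(S)=(Z^T\Omega)^{-1}Z^T$. Factorize $Z^T\Omega=PT$, with $P$ orthogonal and $T$ upper triangular with positive diagonal. With $W=DT^{-1}$ we have $\|DX(S)\|_F=\|W\|_F$.

We now bound $W$ column by column. Let $W_j$ and $P_j$ denote the first $j$ columns of $W$ and $P$. Both depend only on $\omega_1,\dots,\omega_j$. Put $x_j=\|W_j\|_F$, with $x_0=0$. Column $j$ of $WT=D$ reads

$$
t_{jj}w_j=d_j-W_{j-1}P_{j-1}^TZ^T\omega_j,\qquad t_{jj}=\|\Pi_j\omega_j\|_2,
$$

where $\Pi_j=Z(I-P_{j-1}P_{j-1}^T)Z^T$ is an orthogonal projector of rank $k-j+1$. Apply (2.6) to $M$ and $W_{j-1}P_{j-1}^TZ^T$, whose Frobenius norms are $1$ and $x_{j-1}$. We obtain

$$
t_{jj}\|w_j\|_2\le(1+x_{j-1})\|C_j\omega_j\|_2,\qquad \|C_j\|_F=1,
$$

where $C_j$, like $\Pi_j$, depends only on $\omega_1,\dots,\omega_{j-1}$. Conditional on these columns, Lemma 2.3 applies to $\lambda_j=(1+\|C_j\omega_j\|_2^2/t_{jj}^2)^{1/2}$ with $\ell=k-j+1$, and

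$$
x_j^2\le x_{j-1}^2+(1+x_{j-1})^2(\lambda_j^2-1).
$$

To solve this recurrence put $h_j=(1+x_j^2)^{1/2}$ and abbreviate $h=h_{j-1}$. Since $(1+x_{j-1})^2\le h(h+2)$,

$$
h_j^2\le h^2+h(h+2)(\lambda_j^2-1)=\big((h+2)\lambda_j-2\big)^2-2(h+2)(\lambda_j-1)^2.
$$

As $\lambda_j\ge1$, it follows that $h_j+2\le(h_{j-1}+2)\lambda_j$. Starting from $h_0=1$ we get

$$
\|W\|_F\le3\lambda_1\cdots\lambda_k.
$$

Finally, apply Lemma 2.3 to $\lambda_k,\lambda_{k-1},\dots,\lambda_1$ in turn, each time conditioning on the preceding columns. For $k\ge2$,

$$
\Pr(\|W\|_F>\tau)\le\frac9\tau\,\mathbb E(\lambda_1\cdots\lambda_{k-1})\le\frac{27}\tau\prod_{\ell=3}^k\Big(\frac{\ell-1}{\ell-2}\Big)^{1/2}=\frac{27(k-1)^{1/2}}\tau .
$$

For $k=1$ the first inequality gives $9/\tau$. This proves (2.7). ∎

By (2.4), (2.5), and (2.6), the matrix $D=\Delta Y$ satisfies the conditions of Lemma 2.4 with

$$
\|M\|_F=\big(\widetilde\gamma+n^{1/2}\gamma_n(1+\widetilde\gamma)\big)\|A\|_F.
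$$

If $\operatorname{rank}(A)\ge k$ we take $X=Y^+A$ in Theorem 2.1. If $A$ has rank $r$ with $0<r<k$, then the first $r$ columns $Y_r$ of $Y$ almost surely span the range of $A$. In that case we take $X=\left[\begin{smallmatrix}Y_r^+A\\0\end{smallmatrix}\right]$, for which $A-YX=0$, and apply the lemma to the first $r$ columns. The case $A=0$ is trivial. Setting $\tau=54k^{1/2}/\delta$ proves the main result.

**Theorem 2.5.** *Let $A\in\mathbb R^{m\times n}$ with $k<n\le m$, let $\Omega$ be Gaussian, and let $0<\delta<1$. Under the standing assumptions and with deterministic rounding, the factors computed by Algorithm 1.1 satisfy, with probability at least $1-\delta$,*

$$
\begin{aligned}
\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\le{}&\|(I-QQ^T)A\|_F\\
&+\Big[\widetilde\gamma(2+\widetilde\gamma)+\frac{54k^{1/2}}{\delta}\big(\widetilde\gamma+n^{1/2}\gamma_n(1+\widetilde\gamma)\big)\Big]\|A\|_F .
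\end{aligned}
$$

It remains to compare this bound with (1.1).

**Corollary 2.6.** *In the setting of Theorem 2.5, suppose that $\widetilde\gamma\le1$ and put*

$$
\theta=(k/n)^{1/2}+\frac{2n}{mk^{1/2}}\le3.
$$

*With probability at least $1-\delta$, the bound (1.1) holds with $n^{1/2}\eta$ multiplied by $54\theta/\delta$. In particular, (1.1) holds unchanged with probability at least $1-54\theta$.*

*Proof.* We have $2+\widetilde\gamma\le1+k^{1/2}(1+\widetilde\gamma)$ and $\gamma_n\le n\widetilde\gamma/(mk)$. The latter gives

$$
k^{1/2}\big(\widetilde\gamma+n^{1/2}\gamma_n(1+\widetilde\gamma)\big)\le\theta n^{1/2}\widetilde\gamma\le\theta n^{1/2}\eta.
$$

The last claim is vacuous unless $54\theta<1$, and then we take $\delta=54\theta$. ∎

We have not tried to optimize the constant 54. For fixed $\delta$, the rounding term in Theorem 2.5 is never of larger order than that in (1.1), and it is of smaller order when $k$ and $n/k$ both grow. Table 2.1 collects the bounds.

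**Table 2.1.** *Order of the rounding term, relative to $\|A\|_F$.*

| Result | Scope | Order |
|---|---|---|
| (1.1) | asserted for isotropic $\Omega$; false | $mn^{1/2}ku$ |
| Corollary 2.2(a) | every $\Omega$ with $\operatorname{rank}(Y)=k$ | $mku\,\lVert\Omega\rVert_F\lVert Y^+A\rVert_2$ |
| Theorem 2.5 | Gaussian $\Omega$, probability $1-\delta$ | $k^{1/2}(mk+n^{3/2})u/\delta$ |

## 3. A counterexample

We now show why (1.1) had to be modified. Consider binary arithmetic with round to nearest, $u\le2^{-24}$, no underflow, and inner products summed from left to right. Take $m=n=4$, $k=1$, and

$$
A=\begin{bmatrix}\epsilon^2&0&0&0\\0&0&0&0\\0&0&0&0\\0&1&\epsilon&1\end{bmatrix},\qquad \epsilon=u/8.
$$

The entries are exactly representable in IEEE single and double precision, and $\|A\|_F<3/2$. Write $\Omega=g\in\mathbb R^4$, and let $\mathrm{fl}$ denote rounding to the working precision.

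**Lemma 3.1.** *For this matrix and arithmetic, suppose that*

$$
1\le|g_i|\le2\ \ (i=1\colon4),\qquad \mathrm{fl}(g_4)=-\mathrm{fl}(g_2),\qquad (g_2+g_4)g_3\ge0. \tag{3.1}
$$

*Then $\|(I-QQ^T)A\|_F\le u$, but $\|A-\widehat U\widehat\Sigma\widehat V^T\|_F\ge\sqrt2$.*

*Proof.* Let $a^T$ be the last row of $A$. The exact product $y=Ag$ has $|y_1|\le2\epsilon^2$, $y_2=y_3=0$, and $|y_4|=|g_2+g_4+\epsilon g_3|\ge\epsilon$. Therefore

$$
\|(I-QQ^T)A\|_F\le\|A-ya^T/y_4\|_F\le\epsilon^2+2\epsilon\|a\|_2\le u.
$$

In the computed product, the term $\epsilon\,\mathrm{fl}(g_3)$ has magnitude at most $u/4$. The floating-point neighbors of $\mathrm{fl}(g_2)$ are at distance at least $u$, so this term is lost when it is added to $\mathrm{fl}(g_2)$. Adding $\mathrm{fl}(g_4)$ then gives zero. Thus $\widehat y$ is a nonzero multiple of the first unit vector $e_1$. The Householder vector and $\widehat U$ are then also multiples of $e_1$. The last row of $\widehat U\widehat\Sigma\widehat V^T$ is zero, so the error is at least $\|a\|_2\ge\sqrt2$. ∎

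Under (3.1) the left-hand side of (1.1) is at least $\sqrt2$, while the right-hand side is $O(u)$. We consider three isotropic distributions.

**Random signs.** If the $g_i$ are independent and uniform on $\{-1,1\}$ then (3.1) holds with probability $1/2$. So (1.1) fails for a standard test matrix, even after taking expectations.

**Failure with probability near 1.** Let $z=\frac12(1,1,1,-1)^T$ and $0<p<1$. With probability $1-p$ take $g=z$. Otherwise draw $g$ from the centered normal distribution with covariance $(I-(1-p)zz^T)/p$. Then $\mathbb E(gg^T)=I$. The vector $2z$ satisfies (3.1), and halving it merely halves $y$ and $\widehat y$. Hence (1.1) fails with probability at least $1-p$, and isotropy alone guarantees no fixed positive probability of success.

**Gaussian entries.** Let $\beta=\Pr(1\le g_1\le2)>1/8$. Rounding divides $[1,2]$ into at most $1/u$ cells, whose probabilities $\beta_i$ satisfy $\sum_i\beta_i^2\ge\beta^2u$ by the Cauchy–Schwarz inequality. The conditions in (3.1) involving only $g_2$ and $g_4$ therefore have probability at least $2\beta^2u$. Given $g_2$ and $g_4$, the conditions on $g_1$ and $g_3$ have probability at least $2\beta^2$. So (3.1) has probability at least $4\beta^4u>u/1024$, and the Gaussian case [3, Cor. 2.4] also requires a failure probability.

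The last example shows that the order $1/\delta$ in Theorem 2.5 is sharp. Suppose that, for these dimensions and all precisions, a rounding term $f(\delta)u\|A\|_F$ is valid with probability at least $1-\delta$. Taking $\delta=u/1024$ gives $\frac32f(\delta)u\ge\sqrt2-u$, and hence $f(\delta)\ge1/(2048\delta)$.

The example also bears on the power iteration bound [3, Thm. 2.5], which is used in [9, sect. 5.2]. Since $Ae_1=A^Te_1=\epsilon^2e_1$, all computed iterates remain multiples of $e_1$ under (3.1). Exact multiplication by $AA^T=\operatorname{diag}(\epsilon^4,0,0,\|a\|_2^2)$ only decreases $|y_1/y_4|$. With $Q$ the exact arithmetic output, that bound therefore fails on the same event.

## 4. Concluding remarks

The rounding error analysis of the randomized SVD does not require a comparison of the exact and computed subspaces. It is enough that the range of $\widetilde Q$ contains the perturbed sketch. With Householder QR factorization and an exact small SVD, this observation gives Theorem 2.1 for every test matrix.

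The bound (1.1) is false under isotropy alone. For Gaussian test matrices and deterministic rounding it holds with probability at least $1-\delta$, up to a factor $O(1/\delta)$ in the rounding term, because the error in each column of the sketch does not depend on later columns. For structured test matrices we have proved only the deterministic bounds, and we have not proved an analogue of Theorem 2.5 for the power iteration.

## References

[1] Burak Bartan and Mert Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538, 2020.

[2] Erin Carson and Ieva Daužickaitė. Single-pass Nyström approximation in mixed precision. arXiv:2205.13355, 2022.

[3] Michael P. Connolly, Nicholas J. Higham, and Srikara Pranesh. Randomized low rank matrix approximation: Rounding error analysis and a mixed precision algorithm. MIMS EPrint 2022.10, The University of Manchester, UK. Version of July 19, 2022.

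[4] Petros Drineas and Ilse C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

[5] Ethan N. Epperly and Robert J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[6] N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2):217–288, 2011.

[7] Nicholas J. Higham. *Accuracy and Stability of Numerical Algorithms*. Second edition, SIAM, Philadelphia, PA, USA, 2002.

[8] Yuji Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

[9] Ioannis Thanasis and Erin Carson. Error analysis and precision selection for mixed-precision DEIM-CUR decompositions. arXiv:2609.24509, 2026.
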